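\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}

\title{Noisy Quantitative Group Testing: Second-Order Asymptotics\\ for Additive Noise and the Exact Threshold for the Z-Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many non-adaptive quantitative tests are needed to find $k=n^\theta$ defectives among $n$ items when the binary test matrix can be chosen freely. For additive Gaussian noise, Li, Sangwan, Li and Mazumdar found this number up to a constant factor. We go to the second-order term, for every additive noise of finite variance. An explicit normal approximation holds for $\theta<2/3$. It fails for $\theta>2/3$, where the second-order term has order $k^2/(n\ln k)$. For the Z-channel, where the earlier bounds do not match, we find the exact threshold for every $\theta$ and every noise level, with a strong converse over all designs and a decoder that runs in nearly linear time. The same result holds for all noisy channels in which each defective acts on the reading through a fixed Markov kernel.
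\end{abstract}

\section{Introduction}
In quantitative group testing (QGT), $k$ out of $n$ items are defective, and a test reports a possibly noisy count of the defectives in a pool. Li, Sangwan, Li and Mazumdar~\cite{LSLM} bounded the number of non-adaptive tests needed for exact recovery when $k=n^\theta$, under three observation models. We replace their bounds by sharp asymptotics, optimized over all binary test matrices.

\subsection{Noiseless Model}
Without noise, $(2+o(1))k\ln(n/k)/\ln k$ tests are necessary and sufficient. The lower bound goes back to Djackov~\cite{Dja}. The upper bound is due to Gebhard \emph{et al.}~\cite{GHKL} and to Feige and Lellouche~\cite{FL}. Hahn-Klimroth and M\"uller~\cite{HM} reached the same order in polynomial time. These results concern the leading term, which does not depend on the error probability allowed.

\subsection{Additive Gaussian Noise Model}
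Scarlett and Cevher~\cite{SC17} proved converse bounds for noisy pooled data, and Hahn-Klimroth and Kaaser~\cite{HK} analyzed a greedy decoder with $O(k\ln n)$ tests. The central result of~\cite{LSLM}, their Theorem~2, is that the sample complexity is $\Theta\bigl(k\ln(n/k)/\ln(1+k/\sigma^2)\bigr)$, attained by least squares on a $\Ber(1/2)$ matrix. In the related problem of sparse regression with a Gaussian matrix, Reeves, Xu and Zadik~\cite{RXZ} found a sharp first-order transition. We know of no published second-order result for QGT over arbitrary matrices.

\subsection{Noisy Z-Channel}
In this model each defective in each pool is missed with probability $p$. Correlation decoders succeed with $O(k\ln n)$ tests~\cite{HK,LSLM}. Theorem~3 of~\cite{LSLM} also gives a least squares bound and a converse. As $p\to0$, their denominators grow like $\ln\ln(1/p)$ and $\ln(1/p)$ respectively. The converse moreover assumes that pools contain on the order of $k$ defectives. The designs that approach our threshold have $O(1)$ defectives per pool, so they fall outside that assumption.

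\subsection{Other Noise Models}
For Boolean group testing with noisy outcomes, Chen and Scarlett~\cite{CS} and Coja-Oghlan \emph{et al.}~\cite{CHH} determined the exact threshold of the constant-column design, and~\cite{CHH} attains it efficiently. Results of the same kind are available for threshold tests~\cite{HMR,CHK}. The matching converses for exact recovery in these papers apply to particular random designs. Converses for arbitrary designs based on mutual information appear in~\cite{SC16}.

\subsection{Our Contributions}
Our bounds are listed next to the earlier ones in Table~\ref{tab}.
\begin{itemize}
\item For additive noise of finite variance, including Gaussian noise and no noise, we find the second-order term of the optimal number of tests when $\theta<2/3$, and its order when $\theta>2/3$. For Gaussian noise and $\theta<2/3$, no design and decoder can save more than $o(\sqrt k/\ln k)$ tests over least squares on a $\Ber(1/2)$ matrix.
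\item For the Z-channel we find the exact threshold over all designs, for all $p$ and $\theta$. It is the value of a single-letter optimization problem, which we reduce to explicit formulas for small and for large $\theta$. A decoder with running time $O(n\ln^2n)$ attains it.
\item The Z-channel result is a case of a theorem for a general class of channels. This addresses both directions proposed in~\cite[Section~5]{LSLM}: efficient decoding at the information-theoretic limit, and further noise models.
\end{itemize}

The first result uses the information-density method of channel coding~\cite{PPV}, which was applied to group testing in~\cite{SC16}, and an overlap computation in the spirit of~\cite{RXZ}. Our efficient scheme follows the pattern of spatial coupling, clean-up and expansion from~\cite{CGHL,CHH}, combined with rate splitting~\cite{RU}. Its converse uses the tilting argument of~\cite{SGB} and a decoupling step that plays the role of the FKG inequality in~\cite{Ald,CGHL}. The main new ingredients are a central limit bound that holds for arbitrary matrices, and a proof that any successful design can be slightly modified so that its posterior entropy is polylogarithmic.

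\smallskip\noindent\textbf{Organization.} Section~\ref{sec:pre} sets up the models. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:future} lists what remains open, and the appendix collects auxiliary lemmas.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
\hline
\textbf{Setting}&\textbf{Type of bound}&\textbf{Reference}&\textbf{Number of tests}\\
\hline
Noiseless&Upper and lower&\cite{Dja,GHKL,FL}&$(2+o(1))\,k\ln(n/k)/\ln k$\\
Gaussian&Upper and lower&\cite{LSLM}&$\Theta\bigl(k\ln(n/k)/\ln(1+k/\sigma^2)\bigr)$\\
Additive, $\theta<2/3$&Upper and lower&Theorem~\ref{thm:add}&$L/C+\Phi^{-1}(1-\varepsilon)\sqrt{VL/C^3}+o(\sqrt k/\ln k)$\\
Additive, $\theta>2/3$&Upper and lower&Theorem~\ref{thm:add}&$L/C+\Theta\bigl(k^2/(n\ln k)\bigr)$\\
\hline
Z-channel&Upper, efficient&\cite{HK}&$O\bigl((1+\sqrt\theta)^2k\ln n/(1-p)\bigr)$\\
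&Upper, least squares&\cite{LSLM}&$O\bigl(k\ln(n/k)/\ln(1+2C_p)\bigr)$\\
&Lower, dense designs&\cite{LSLM}&$\Omega\bigl(k\ln(n/k)/\ln(1/p)\bigr)$\\
&Upper (efficient) and lower&Theorems~\ref{thm:cum}, \ref{thm:Z}&$(c^*+o(1))\,k\ln n$\\
\hline
\end{tabular}
\caption{Earlier and new bounds. Here $L=\ln\binom nk$ and $C_p=\frac{(1-p)^2}{2p-1}\ln\frac p{1-p}$. The quantities $C$, $V$ and $c^*$ are defined in Section~\ref{sec:main}.}
\label{tab}
\end{table}

\section{Preliminaries}\label{sec:pre}
\subsection{Basic Notations}
Fix $\theta\in(0,1)$ and put
\[
k=\lfloor n^\theta\rfloor,\qquad \ell=\ln n,\qquad L=\ln\binom nk,\qquad \nu=\frac kn,\qquad \beta(s)=1-s(1-\theta).
\]
Information is measured in nats. We write $\Phi$ for the standard normal distribution function and $h(\lambda)$ for the entropy of $\Poi(\lambda)$. An event holds w.h.p.\ if its probability tends to $1$. The symbols $O_P$ and $o_P$ denote orders in probability. We often use the following fact: if $X$ is discrete and $Q$ is any probability mass function, then
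\begin{equation}\label{eq:tail}
\Pr\bigl(P(X\mid Y)\le e^{-u}Q(X)\bigr)\le e^{-u}.
\end{equation}

\subsection{Quantitative Group Testing}
The defective set $D$ is a uniformly random $k$-subset of $[n]$, with indicator vector $x^*$. A design is a matrix $A\in\{0,1\}^{m\times n}$. We identify its row $A_t$ with the pool it describes, and write $S_t=A_tx^*$. For $\varepsilon\in(0,1)$, let $m^*(\varepsilon)$ be the least $m$ for which some design and decoder recover $D$ exactly with probability at least $1-\varepsilon$. By averaging, allowing random designs or decoders does not change $m^*(\varepsilon)$.

\subsection{Observation Models}
Outcomes are independent given $A$ and $D$. The noise law is known and does not depend on $n$.

\paragraph{Additive noise model}
Here $y_t=S_t+N_t$, where the $N_t$ are independent copies of a real variable $N$ with finite variance. The noiseless model is $N=0$, and the Gaussian model is $N\sim\mathcal N(0,\sigma^2)$.

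\paragraph{Noisy Z-channel model}
Here $y_t\sim\Bin(S_t,1-p)$, with $p\in(0,1)$.

\paragraph{Cumulative noise models}
Let $W_0$ be a probability law and $K$ a Markov kernel on a standard Borel space, and put $W_r=W_0K^r$. In the \emph{cumulative channel} $(W_0,K)$ we observe $y_t\sim W_{S_t}$. Thus each defective in the pool moves the reading by one step of a Markov chain. We assume that $W_0$ and $W_1$ are neither equal nor mutually singular.

For the Z-channel, $W_0$ is the point mass at $0$ and $K$ adds a $\Ber(1-p)$ variable. The class also contains Poisson read counts, random contributions of each defective on top of background noise, and noisy Boolean tests. Its key property is that a decoder can simulate extra defectives by applying $K$ to an outcome.

\subsection{Decoding methods}
For additive noise we use maximum likelihood over all $k$-subsets. In the noiseless and Gaussian models this is the least squares estimator (LSE) of~\cite{LSLM}. For cumulative channels we use an iterative decoder that compares a score of each item with a threshold. In its running time, sampling from $K$ and evaluating one of finitely many fixed weight functions each count as one operation.

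\section{Main Results}\label{sec:main}
\subsection{Additive noise model}
Split the noise as $N=J+F$ with $J=\lfloor N\rfloor$, and let $\rho(\cdot\mid F)$ be the conditional law of $J$ given $F$. Define
\[
\xi=-\ln\rho(J\mid F),\qquad C=\frac12\ln\frac{\pi ek}{2}-\E\xi,\qquad V=\frac12+\Var\,\xi .
\]
All moments of $\xi$ are finite, by \eqref{eq:tail} with $Q(j)\propto(1+j^2)^{-1}$. Without noise, $\xi=0$. For Gaussian noise, $\xi=\ln\sum_{d\in\mathbb Z}e^{-(d^2+2dN)/(2\sigma^2)}$.

\begin{theorem}[Additive QGT]\label{thm:add}
In the additive noise model, for every $\varepsilon\in(0,1)$:
\begin{itemize}
\item If $\theta<2/3$, then
\[
m^*(\varepsilon)=\frac LC+\Phi^{-1}(1-\varepsilon)\sqrt{\frac{VL}{C^3}}+o\Bigl(\frac{\sqrt k}{\ln k}\Bigr).
\]
\item If $\theta\ge2/3$, then $m^*(\varepsilon)=L/C+O\bigl(k^2/(n\ln k)\bigr)$. For $\theta>2/3$ this order is exact:
\[
m^*(\varepsilon)\ge\frac LC+\Bigl(\frac{2(1-\theta)}{\theta}-o(1)\Bigr)\frac{k^2}{n\ln k}.
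\]
\item The upper bounds are attained by maximum likelihood on an i.i.d.\ $\Ber(1/2)$ matrix.
\end{itemize}
\end{theorem}

\subsection{Cumulative noise models}
Let $S\sim\Poi(u)$ and $S'\sim\Poi(v)$ be independent, and let $Y\sim W_{S+S'}$. Put $I(u,v)=I(S;Y\mid S')$. For $s\in(0,1)$ put
\[
z_s(r)=\int(dW_{r+1})^s(dW_r)^{1-s},\qquad e_s(\lambda)=-\ln\E\,z_s(\Poi(\lambda)).
\]
By data processing, $z_s(r)$ is nondecreasing in $r$. Hence $e_s$ is nonincreasing, and it is bounded because $z_s(0)>0$.

A \emph{profile} consists of finitely many item classes $a$ with weights $\alpha_a>0$ summing to $1$, finitely many test types $b$ with multiplicities $c_b>0$, and loads $\lambda_{ab}\ge0$. It describes a design with $c_bk\ell$ tests of type $b$, each containing on average $\lambda_{ab}$ defectives of class $a$. For a set $U$ of classes, let $\alpha_U=\sum_{a\in U}\alpha_a$ and $\lambda_{Ub}=\sum_{a\in U}\lambda_{ab}$. Let $\lambda_b=\sum_a\lambda_{ab}$. The profile is \emph{feasible} if
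\begin{align}
\sum_bc_b\,I(\lambda_{Ub},\lambda_b-\lambda_{Ub})&\ge(1-\theta)\alpha_U&&\text{for every }U,\label{eq:I}\\
\sum_bc_b\,\lambda_{ab}\,e_{s_a}(\lambda_b)&\ge\beta(s_a)\alpha_a&&\text{for every $a$ and some }s_a\in(0,1).\label{eq:E}
\end{align}
Condition \eqref{eq:I} asks that the tests carry enough information. Condition \eqref{eq:E} asks that every item can be classified once all the others are known. Let $c^*$ be the infimum of the cost $\sum_bc_b$ over feasible profiles. It is finite and depends only on $\theta$ and the channel.

\begin{theorem}[Cumulative QGT]\label{thm:cum}
For every cumulative channel and every $\theta\in(0,1)$:
\begin{itemize}
\item If $c>c^*$, there are a random design with at most $ck\ln n$ tests and a decoder with running time $O(n\ln^2n)$ that recover $D$ w.h.p.
\item If $c<c^*$, every design with at most $ck\ln n$ tests and every decoder succeed with probability $o(1)$.
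\end{itemize}
In particular, $m^*(\varepsilon)=(c^*+o(1))\,k\ln n$ for every $\varepsilon\in(0,1)$.
\end{theorem}

\subsection{Noisy Z-channel model}
Theorem~\ref{thm:cum} gives the threshold of the Z-channel for all $p$ and $\theta$. The next result evaluates it.

\begin{theorem}[Z-channel QGT]\label{thm:Z}
For the Z-channel, $I(\lambda,0)=I_p(\lambda):=h(\lambda)-h(p\lambda)$ and
\[
e_s(\lambda)=-\ln\E\Bigl[p^s\Bigl(1+\frac{Y}{Y'+1}\Bigr)^s\Bigr],\qquad Y\sim\Poi((1-p)\lambda),\ Y'\sim\Poi(p\lambda)\text{ independent}.
\]
The function $I_p$ attains its maximum at a finite point $\lambda_p$, and $I_p(\lambda_p)>\frac12\ln\frac1p$. Put
\[
c_1=\frac{1-\theta}{I_p(\lambda_p)},\qquad c_2=\inf_{\lambda>0,\ 0<s<1}\frac{\beta(s)}{\lambda e_s(\lambda)} .
\]
Then $c^*\ge\max\{c_1,c_2\}$, and:
\begin{itemize}
\item $c^*=c_1$ whenever $\frac{\theta}{1-\theta}\,I_p(\lambda_p)<-\lambda_p\ln\bigl(1-(1-p)e^{-p\lambda_p}\bigr)$.
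\item For each $p$, we have $c^*=c_2$ for all $\theta$ close enough to $1$.
\item For each $\theta$, we have $c^*\sim2(1-\theta)/\ln(1/p)$ as $p\to0$.
\end{itemize}
\end{theorem}

For comparison, a $\Ber(1/2)$ test on the Z-channel carries $\frac12\ln\frac{1+p}{2p}+o(1)$ nats, by the usual asymptotics of binomial entropy. This is less than $I_p(\lambda_p)$. By Fano's inequality, the design that is optimal to second order in Theorem~\ref{thm:add} therefore loses a constant factor on the Z-channel whenever $c^*=c_1$.

\section{Proofs of Theorems \ref{thm:add}, \ref{thm:cum} and \ref{thm:Z}}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:add}}
Extra tests cannot hurt, so it suffices to consider $m=(1+o(1))L/C$. Then $m\sim2k(1-\theta)/\theta$ and $m\ln k\sim2L$. Let $J_t,F_t,\xi_t$ be the variables associated with $N_t$. Observing $y_t$ is the same as observing $F_t$ and the integer $Z_t=S_t+J_t$. The likelihood of a candidate $x$ is
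\[
\Lambda(x)=\prod_t\rho(Z_t-A_tx\mid F_t),\qquad\text{and}\qquad\Lambda(x^*)=e^{-\sum_t\xi_t}.
\]

\subsubsection{Maximum likelihood achievability}
\begin{proof}
Let $A$ be i.i.d.\ $\Ber(1/2)$. Consider competitors $x$ at Hamming distance $2l$ from $x^*$.

\smallskip\noindent\emph{Case 1: $1\le l\le k/2$.}
Put $\tau(d)=\E\sum_j\sqrt{\rho(j\mid F)\rho(j+d\mid F)}$. No probability mass function on $\mathbb Z$ is periodic, so $\tau(d)<1$ for $d\neq0$. One of $|j|$ and $|j+d|$ is at least $|d|/2$, so Cauchy--Schwarz gives
\[
\tau(d)\le2\Pr(|J|\ge|d|/2)^{1/2}=O(1/|d|).
\]
The variable $d_1=A_1(x-x^*)$ is a difference of two independent $\Bin(l,1/2)$ variables, and its atoms are at most $\min\{1/2,l^{-1/2}\}$. Hence, for a constant $\eta>0$,
\[
\Pr\bigl(\Lambda(x)\ge\Lambda(x^*)\bigr)\le\E\sqrt{\Lambda(x)/\Lambda(x^*)}=\bigl(\E\tau(d_1)\bigr)^m\le\min\bigl\{1-\eta,\ O(l^{-1/2}\ln k)\bigr\}^m .
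\]
There are $e^{o(k)}$ competitors with $l\le k^{3/4}$, and the first bound handles them. There are at most $k2^k(2en/k)^{k/2}=e^{(1/2+o(1))L}$ competitors with $k^{3/4}<l\le k/2$. For each of these the second bound is at most $k^{-(3/8-o(1))m}=e^{-(3/4-o(1))L}$. So w.h.p.\ $x^*$ beats every competitor in this case.

\smallskip\noindent\emph{Case 2: $l>k/2$.}
Let $\mathrm{bin}(\cdot)$ be the mass function of $\Bin(k,1/2)$, and put $P(z\mid F)=\sum_s\mathrm{bin}(s)\rho(z-s\mid F)$. Let $r=k-l$, and let $U$ count the items of pool $t$ among the $r$ items common to $x$ and $x^*$. Write $\chi^2(\cdot\,;\cdot)$ for the $\chi^2$ divergence of a joint law from the product of its marginals. Averaging over the other columns of $x$ and applying data processing gives
\[
\E\frac{\rho(Z_t-A_tx\mid F_t)}{P(Z_t\mid F_t)}=1+\chi^2\bigl(U;(Z_t,F_t)\bigr)\le1+\chi^2(U;S_t)=\sum_{d=0}^r\frac{\binom rd}{\binom kd}\le\frac1{1-r/k}\le e^{2r/k}.
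\]
For the second equality, write the entries of the row as independent signs. The normalized elementary symmetric polynomials in the $r$ signs, and in the $k$ signs, are orthonormal bases for the functions of $U$ and of $S_t$. Their inner product is $\bigl(\binom rd/\binom kd\bigr)^{1/2}$ when both have degree $d$, and zero when the degrees differ. The sum of the squared inner products is $1+\chi^2(U;S_t)$.

For a uniformly random $x$ the overlap $r$ is hypergeometric, and its exponential moments are at most those of $\Bin(k,k/n)$~\cite{Hoe}. Therefore
\[
\E\sum_{x:\,l>k/2}\frac{\Lambda(x)}{\prod_tP(Z_t\mid F_t)}\le e^L\,\E e^{2mr/k}\le e^{L+O(k^2/n)} .
\]
Also $\E\bigl[P(Z_t\mid F_t)/\mathrm{bin}(S_t)\bigr]=\E\sum_{s=0}^kP(s+J_t\mid F_t)\le1$. Two applications of Markov's inequality show that, w.h.p., every competitor in this case satisfies
\[
\Lambda(x)\le k^2e^{L+O(k^2/n)}\prod_t\mathrm{bin}(S_t).
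\]

By Stirling's formula, $-\ln\mathrm{bin}(S_t)$ has mean $\frac12\ln(\pi ek/2)+O(1/k)$, variance tending to $1/2$, and bounded third absolute central moment. It is independent of $\xi_t$. Combining the two cases with the Berry--Esseen theorem, we get
\begin{align*}
\Pr(\text{success})&\ge\Pr\Bigl(\sum_t\bigl(-\ln\mathrm{bin}(S_t)-\xi_t\bigr)>L+O(k^2/n)+2\ln k\Bigr)-o(1)\\
&=\Phi\Bigl(\frac{mC-L-O(k^2/n)}{\sqrt{mV}}\Bigr)-o(1).
\end{align*}
We have $k^2/n=o(\sqrt k)$ for $\theta<2/3$, and $\sqrt k=O(k^2/n)$ otherwise. Solving for $m$ gives both upper bounds.
\end{proof}

\subsubsection{Converse Bound}
\begin{proof}
Fix any sequence of designs. All estimates below are uniform in the design.

\smallskip\noindent\emph{Step 1: a reference measure adapted to $A$.}
Let $q_t=|A_t|/n$, and let $\bar a_j$ be the $j$-th column of $A$ minus the vector $q$. Define
\[
\Gamma=\frac4n\sum_j\bar a_j\bar a_j^\top+\frac{4\ln k}{k}I_m,\qquad
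\Delta=\sum_{r=1}^m(\gamma_r-1-\ln\gamma_r)+\sum_{t=1}^m(2q_t-1)^2\ge0,
\]
where the $\gamma_r$ are the eigenvalues of $\Gamma$. Since $\tr\Gamma=m-\sum_t(2q_t-1)^2+O(\ln k)$, we have $\ln\det\Gamma=-\Delta+O(\ln k)$.

Let $g$ be the Gaussian density with mean $\E Z$ and covariance $\frac k4\Gamma$. For large $k$ this covariance dominates that of $Z$. The density $g$ is a mixture of translates of $\mathcal N(0,(\ln k)I_m)$, so Poisson summation gives $\sum_{z\in\mathbb Z^m}g(z)\le(1+3k^{-2\pi^2})^m\le2$.

Put $\imath=\ln\bigl(\Lambda(x^*)/g(Z)\bigr)$. Given the $F_t$, each $z$ is decoded to a single set. So the probability of succeeding with $\imath<L-\ln k$ is at most $\sum_zg(z)/k$, and
\begin{equation}\label{eq:meta}
\Pr(\text{success})\le\Pr(\imath\ge L-\ln k)+2/k .
\end{equation}
With $R=\frac4k(Z-\E Z)^\top\Gamma^{-1}(Z-\E Z)$, we have
\[
\imath=mC-\sum_t(\xi_t-\E\xi)+\tfrac12(R-m-\Delta)+O(\ln k).
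\]

Let $\Pi$ project onto the eigenvectors with $\gamma_r\ge1/\ln k$. At most $\Delta/(\ln\ln k-1)$ eigenvalues are smaller, and each contributes at most $1$ to $\E R$. Their total contribution to $R$ is therefore at most $\Delta/2$ w.h.p. For the remaining directions put
\[
b_j=\frac2{\sqrt k}\Gamma^{-1/2}\Pi\bar a_j,\qquad B=\frac1n\sum_jb_jb_j^\top,\qquad v=\sum_{j\in D}b_j .
\]
Then
\begin{equation}\label{eq:b}
\sum_jb_j=0,\qquad\|b_j\|^2=O(\ln k),\qquad\Bigl(1-\frac{4\ln^2k}{k}\Bigr)\Pi\preceq kB\preceq\Pi .
\end{equation}
These directions contribute $\|v+\zeta\|^2$ to $R$, where $\zeta=\frac2{\sqrt k}\Gamma^{-1/2}\Pi\,(J_t-\E J)_t$. Both $\E\|\zeta\|^2$ and $\E\langle v,\zeta\rangle^2$ are $O(\ln k)$. Hence w.h.p.
\begin{equation}\label{eq:dens}
\imath\le mC-\sum_t(\xi_t-\E\xi)+\tfrac12\bigl(\|v\|^2-m\bigr)-\tfrac14\Delta+O_P(\ln k).
\end{equation}

\smallskip\noindent\emph{Step 2: a variance bound, and the case $\theta>2/3$.}
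Swap a uniform $i\in D$ with a uniform $i'\notin D$, and put $v^-=v-b_i$. Then $\|v\|^2$ changes by $2\langle v^-,b_{i'}-b_i\rangle+\|b_{i'}\|^2-\|b_i\|^2$. Given $D\setminus\{i\}$, each of $i$ and $i'$ is uniform on the other $n-k+1$ items. So \eqref{eq:b} gives $\E\langle v^-,b_i\rangle^2=O(1)$ and $\E\|b_i\|^4=O(\ln k)$, and likewise for $i'$. By Lemma~\ref{lem:slice} and the covariance formula for sampling without replacement,
\begin{equation}\label{eq:v}
\Var\|v\|^2=O(k\ln k),\qquad\E\|v\|^2=\frac{n-k}{n-1}\,k\,\tr B\le m-(1-o(1))\frac{mk}n .
\end{equation}
If $\theta>2/3$, then $\sqrt{k\ln k}=o(mk/n)$, and \eqref{eq:dens} gives $\imath\le mC-(1-o_P(1))\,mk/(2n)$. By \eqref{eq:meta}, a non-vanishing success probability requires $mC-L\ge(1-o(1))\,mk/(2n)$. This is the stated bound.

\smallskip\noindent\emph{Step 3: the case $\theta\le2/3$.}
We may take $mC-L=O(\sqrt k)$. Along any subsequence with $\Delta\ge k^{3/5}$, the success probability tends to $0$ by \eqref{eq:meta}, \eqref{eq:dens} and \eqref{eq:v}. So assume $\Delta<k^{3/5}$. Then $\Pi$ has rank $(1-o(1))m$.

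We first pass to sampling with replacement. Draw $j_1,\dots,j_k$ independently and uniformly from $[n]$, and complete the set of values to a $k$-set $D$ by uniformly chosen new items. This $D$ is uniform. Let $v'$ be the sum of the $b_j$ over the items drawn exactly once, and write
\[
v=v'+u,\qquad\tilde v:=\sum_ib_{j_i}=v'+\tilde u .
\]
Both $u$ and $\tilde u$ are sums over the remaining items of $D$, with nonnegative coefficients whose squares have expected sum at most $2k^2/n$. Two distinct random items satisfy $\E\langle b_j,b_{j'}\rangle\le0$. Hence $\E\|u\|^2$ and $\E\|\tilde u\|^2$ are at most $(2k^2/n)\tr B=O(k^2/n)$.

Given the remaining items and their multiplicities, the items drawn once form a uniform subset of the complement. So for $w\in\{u,\tilde u\}$, the product $\langle v',w\rangle$ has conditional mean at most $\|u\|\|w\|$ in absolute value, and conditional variance at most $2\|w\|^2$. It follows that
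\[
\|v\|^2=\|\tilde v\|^2+O_P(1+k^2/n).
\]

Next we bound the diagonal part $\sum_i\|b_{j_i}\|^2$ of $\|\tilde v\|^2$, whose mean is at most $m$. Compare $k\|b_j\|^2$ with $4\|\bar a_j\|^2$ in the eigenbasis of $\Gamma$, and compare $4\|\bar a_j\|^2$ with $m$ coordinate by coordinate. This gives
\[
\frac1n\sum_j\bigl|k\|b_j\|^2-m\bigr|\le\sum_r|\gamma_r-1|+3\sum_t|2q_t-1|=O(\sqrt{m\Delta}).
\]
The last step uses $(\sqrt\gamma-1)^2\le\gamma-1-\ln\gamma$ and Cauchy--Schwarz. Since $\|b_j\|^2=O(\ln k)$, the diagonal part has variance $O(\sqrt{m\Delta}\,\ln k)=o(k)$. It is thus at most $m+o_P(\sqrt k)$.

The off-diagonal part is $T=\sum_{i\ne i'}w_{ii'}$, where $w_{ii'}=\langle b_{j_i},b_{j_{i'}}\rangle$. By \eqref{eq:b} we have $\E[w_{12}\mid j_1]=0$ and
\[
\Var\,T=2k(k-1)\tr B^2=(2+o(1))m .
\]
Moreover $|w_{12}|=O(\ln k)$, $\E[w_{12}^2\mid j_1]=O(\ln k/k)$, and $\E\,w_{12}w_{23}w_{34}w_{41}=\tr B^4\le m/k^4$. The sum in Lemma~\ref{lem:dejong} is therefore $O(k\ln^3k)=o(m^2)$, and $T/\sqrt{2m}$ is asymptotically standard normal. As $T$ is independent of the $\xi_t$, the bound \eqref{eq:dens} becomes
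\[
\imath\le mC+\sqrt{mV}\,G_n+o_P(\sqrt k)+O_P(k^2/n),
\]
where $G_n$ converges in law to $\mathcal N(0,1)$. For $\theta<2/3$, \eqref{eq:meta} now gives $\Pr(\text{success})\le\Phi\bigl((mC-L)/\sqrt{mV}\bigr)+o(1)$. For $\theta=2/3$, it shows that success probability $1-\varepsilon$ requires $mC\ge L-O(\sqrt k)$. Solving for $m$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cum}}
\subsubsection{Efficient achievability}
\begin{proof}
Since $c>c^*$, there are $\delta>0$ and a profile of cost less than $c$ that satisfies \eqref{eq:I} and \eqref{eq:E} with both right sides multiplied by $1+4\delta$.

Let $Q^x_{u,v}$ be the law of $(S',Y)$ when $S\sim\Poi(u)$ and $S'\sim\Poi(v)$ are independent and $Y\sim W_{S+S'+x}$. Put
\[
F_b(u)=I(u,\lambda_b-u),\qquad\kappa_b(u)=\KL\bigl(Q^1_{u,\lambda_b-u}\,\big\|\,Q^0_{u,\lambda_b-u}\bigr).
\]

\smallskip\noindent\emph{Step 1: slots and weights.}
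The function $\varrho(U)=\sum_bc_bF_b(\lambda_{Ub})$ vanishes at $\emptyset$. It is nondecreasing and submodular, because each term is the information that an output carries about the independent inputs in $U$, given the other inputs. Each ordering of the classes defines a greedy vector. Its $a$-th entry is $\varrho(U\cup\{a\})-\varrho(U)$, where $U$ is the set of classes after $a$. By Edmonds' theorem~\cite{Edm}, any nonnegative vector whose sum over each $U$ is at most $\varrho(U)$ is dominated by a convex combination of greedy vectors.

Apply this to $(1+4\delta)(1-\theta)\alpha$, and split each type into copies according to the convex combination. Each type $b$ then carries its own ordering of the classes, and
\[
\sum_bc_bG_{ab}\ge(1+4\delta)(1-\theta)\alpha_a,\qquad G_{ab}:=F_b(\lambda_{Ub}+\lambda_{ab})-F_b(\lambda_{Ub}),
\]
where $U$ is the set of classes after $a$ in the ordering of $b$.

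Cut every positive load $\lambda_{ab}$ into $w$ equal \emph{slots}. Number the slots of type $b$ as $i=1,\dots,w_b$, following its ordering. Let slot $(b,i)$ have class $a(b,i)$ and load $\mu_{bi}$, and put $u_{bi}=\sum_{i'\ge i}\mu_{bi'}$. If slots $i-1$ and $i$ have the same class, then by Lemma~\ref{lem:slope} the increment of $F_b$ over slot $i-1$ is at most $\mu_{bi}\kappa_b(u_{bi})$. The increment over the last slot of class $a$ is at most $h(\lambda_{ab}/w)$. Thus
\[
\sum_{i:\,a(b,i)=a}\mu_{bi}\kappa_b(u_{bi})\ge G_{ab}-h(\lambda_{ab}/w).
\]
Fix a large $w$. The Donsker--Varadhan formula for relative entropy then gives bounded functions $\varphi_{bi}$ such that
\begin{equation}\label{eq:phi}
\E_0e^{\varphi_{bi}}=1,\qquad\sum_{(b,i):\,a(b,i)=a}c_b\mu_{bi}\,\E_1\varphi_{bi}\ge(1+2\delta)(1-\theta)\alpha_a ,
\end{equation}
where $\E_x$ refers to $Q^x_{u_{bi},\lambda_b-u_{bi}}$.

Let $\psi_b$ be the log-likelihood ratio of $Q^1_{0,\lambda_b}$ to $Q^0_{0,\lambda_b}$, clipped to $[-M,M]$. Consider the mean of $e^{s_a\psi_b}$ under $Q^0_{0,\lambda_b}$ and the mean of $e^{-(1-s_a)\psi_b}$ under $Q^1_{0,\lambda_b}$, and write the larger one as $e^{-e'_{ab}}$. By dominated convergence, $e'_{ab}\to e_{s_a}(\lambda_b)$ as $M\to\infty$. Fix $M$ so that for all $a$,
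\begin{equation}\label{eq:psi}
\sum_bc_b\lambda_{ab}e'_{ab}\ge(1+2\delta)\beta(s_a)\alpha_a .
\end{equation}

\smallskip\noindent\emph{Step 2: design and decoder.}
Let $P$ and $R$ be large integer constants. Split the items into blocks $B_{a,\tau}$ of size $(1+o(1))\alpha_an/P$, one for each class $a$ and each \emph{position} $\tau\in[P]$. For each type $b$ and each integer $z$ with $-w_b<z<P$, create a \emph{station}. It consists of $\lceil R\ell\rceil$ layers of $M_b=\lfloor c_bk/(PR)\rfloor$ tests each. For large $P$ there are fewer than $ck\ell$ tests in total.

If $z+i\in[P]$, slot $i$ of this station is occupied by the block $B_{a(b,i),z+i}$. Each item of that block picks $\lfloor c_b\mu_{bi}\ell/\alpha_{a(b,i)}\rfloor$ distinct layers of the station and joins one test in each. All choices are uniform and independent. Thus every block occupies each slot of its class in exactly one station.

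If $z+i\notin[P]$, the decoder fills slot $i$ with dummies. It adds an independent $\Poi(\mu_{bi})$ number of dummy defectives to each test of the station, by applying $K$ that many times to the outcome. Below, $y_t$ is the outcome after this operation.

Let $E\subseteq[n]$ be an estimate of $D$. For a test $t$ of type $b$ that contains $j$ in slot $i$, let $r_{tj}(E)$ count the dummies and the members of $E$ in the slots of $t$ before $i$. Let $r'_{tj}(E)$ count all dummies and members of $E\setminus\{j\}$ in $t$. Define
\[
T_j(E)=\sum_{t\ni j}\varphi_{bi}\bigl(r_{tj}(E),y_t\bigr),\qquad T'_j(E)=\sum_{t\ni j}\psi_b\bigl(r'_{tj}(E),y_t\bigr).
\]
The decoder starts from $E=\emptyset$ and has two stages.
\begin{enumerate}
\item For $\tau=1,\dots,P$, add to $E$ every item $j$ at position $\tau$ with $T_j(E)\ge(1+\delta)(1-\theta)\ell$.
\item Repeat $\lceil\log_2n\rceil$ times: replace $E$ by $\{j:T'_j(E)\ge(1-\theta)\ell\}$.
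\end{enumerate}
Each item lies in $O(\ell)$ tests, so the running time is $O(n\ell^2)$.

\smallskip\noindent\emph{Step 3: the scores at the true set.}
By Chernoff bounds, w.h.p.\ every layer receives $(1+o(1))\mu_{bi}M_b$ defectives from each occupied slot $i$. Condition on $D$ and on layer choices with this property. Distinct layers are then independent. For a fixed $j$, the pairs entering $T_j(D)$ are independent, and their laws are within $o(1)$ of $Q^{x_j^*}_{u_{bi},\lambda_b-u_{bi}}$ in total variation. The same holds for $T'_j(D)$ with the laws $Q^{x^*_j}_{0,\lambda_b}$. The weights are bounded, so these approximations change means by $o(\ell)$ and exponential moments by a factor $n^{o(1)}$.

By \eqref{eq:phi} and Markov's inequality, a non-defective item has $T_j(D)\ge(1+\delta/2)(1-\theta)\ell$ with probability at most $n^{-(1+\delta/2)(1-\theta)+o(1)}$. By \eqref{eq:phi} and Hoeffding's inequality, a defective item has $T_j(D)\le(1+3\delta/2)(1-\theta)\ell$ with probability $n^{-\Omega(1)}$. So for a small constant $\eta\in(0,\delta\theta)$, w.h.p.\ all but $kn^{-\eta}$ items have $T_j(D)$ on the correct side of the threshold, with margin $\eta\ell$.

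For an item of class $a$, put $s=s_a$. Then \eqref{eq:psi} gives
\begin{align*}
n\Pr\bigl(T'_j(D)\ge(1-\theta-\eta)\ell\bigr)&\le n^{1-s(1-\theta)+\eta-(1+2\delta)\beta(s)+o(1)}&&\text{if }j\notin D,\\
k\Pr\bigl(T'_j(D)\le(1-\theta+\eta)\ell\bigr)&\le n^{\theta+(1-s)(1-\theta)+\eta-(1+2\delta)\beta(s)+o(1)}&&\text{if }j\in D.
\end{align*}
Both exponents equal $\eta-2\delta\beta(s)+o(1)$, which is negative since $\beta(s)\ge\theta$. So w.h.p.\ every $T'_j(D)$ is on the correct side, with margin $\eta\ell$.

\smallskip\noindent\emph{Step 4: errors do not spread.}
Fix $\zeta>0$ so small that changing $\zeta\ell$ terms of a score moves it by less than $\eta\ell$. Say that a set $X$ \emph{disturbs} $j$ if more than $\zeta\ell$ tests of $j$ meet $X\setminus\{j\}$. We claim that w.h.p.\ every nonempty $X$ with $|X|\le kn^{-\eta/2}$ disturbs fewer than $|X|/2$ items.

Suppose $X$ violates this. Add $\lceil|X|/2\rceil$ disturbed items to it, obtaining a set of size $r\le2|X|$. Reveal the $O(r\ell)$ test choices of this set one at a time. At least $\zeta\ell r/8$ of them must land in a test that the set has already hit. Each does so with conditional probability at most $r/\min_bM_b=O(n^{-\eta/2})$. For a given set this has probability at most
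\[
2^{O(r\ell)}\,O(n^{-\eta/2})^{\zeta\ell r/8}\le n^{-2r}.
\]
A union bound over the at most $n^r$ sets of each size $r$ proves the claim.

In the first stage, $T_j(E)$ depends only on the items of $E$ at earlier positions. By the claim and Step~3, each position increases the number of errors among the processed items from $r$ to at most $\frac32r+kn^{-\eta}$. The first stage thus ends with $O(kn^{-\eta})$ errors. In the second stage an item is misclassified only if the current error set disturbs it. So each round at least halves the number of errors, and the output is $D$.
\end{proof}

\subsubsection{Converse Bound}
\begin{proof}
Suppose that for infinitely many $n$, some design with $m\le ck\ell$ tests succeeds with probability at least a constant $c_0>0$. Fix $\delta\in(0,1)$. We will construct a feasible profile of cost at most $(c+o(1))/(1-\delta)^3$. Letting $\delta\to0$ then gives $c\ge c^*$.

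For each test, put $O_t=\lceil\delta\nu|A_t|/4\rceil$ if $\nu|A_t|\ge\ell^2$, and $O_t=1$ otherwise. For large $n$ we have $\nu|A_t|/O_t\le\ell^2$.

Let $\cV\subseteq[n]$, and let $\cT$ be a multiset of the tests that contains each of them at least once. The \emph{experiment} $(\cV,\cT)$ is defined as follows. The unknown is $X=(X_j)_{j\in\cV}$, with i.i.d.\ $\Ber(\nu)$ entries, and $S_t=\sum_{j\in A_t\cap\cV}X_j$. Each $t\in\cT$ independently receives an \emph{offset} $o_t$, uniform on $\{0,\dots,O_t-1\}$, and a Markov chain $(y_t(r))_{r\ge0}$ with initial law $W_0$ and kernel $K$. We observe $Y=(Y_t)_{t\in\cT}$, where $Y_t=(o_t,y_t(o_t+S_t))$. Put
\[
f=-\ln P(X\mid Y),\qquad H=\E f=H(X\mid Y).
\]
Adding a test does not increase $H$. Neither does deleting an item, because the deleted item can be simulated. Steps 1--3 produce an experiment with $H=O(\ell^8)$, and Steps 4--5 derive a profile from it.

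\smallskip\noindent\emph{Step 1: $f$ is small with constant probability.}
Take a uniformly random set $\cV_0$ of $\lfloor(1-\delta)n\rfloor$ items, with the original tests. Given $Y$, build a list of candidates for $X$ as follows. For each guess $r\le k$ of the weight $|X|$, choose a uniform $(k-r)$-subset $D'$ of $[n]\setminus\cV_0$. Apply $K$ to the $t$-th reading a further $|A_t\cap D'|-o_t$ times, abandoning the guess if one of these numbers is negative. Run the given decoder and restrict its output to $\cV_0$.

W.h.p.\ $|X|\le(1-\delta/2)k$. Condition on such a weight and consider the correct guess. By symmetry, the union of $D'$ and the support of $X$ is a uniform $k$-subset of $[n]$, and $D'$ is a uniform subset of size at least $\delta k/2$. By the hypergeometric Chernoff bound, w.h.p.\ $|A_t\cap D'|\ge O_t-1$ for all $t$. On this event the simulated outcomes have the correct conditional law. So the list contains $X$ with probability at least $c_0-o(1)$.

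Fix a set $\cV_0$ for which this holds. Any experiment $(\cV,\cT)$ with $\cV\subseteq\cV_0$ inherits such a list, by simulating the missing items. The list has at most $k+1$ members, so the probability that it contains $X$ while $f>2\ell$ is at most $(k+1)/n^2$. Hence all these experiments satisfy
\begin{equation}\label{eq:small}
\Pr(f\le2\ell)\ge c_0/2 .
\end{equation}

\smallskip\noindent\emph{Step 2: regularization.}
Put $w_j=\sum_{t\in\cT:\,j\in A_t}1/O_t$. Starting from $\cV_0$ and the original tests, perform the following moves until none is possible.
\begin{enumerate}
\item[(a)] Delete an item if this lowers $H$ by more than $(1+H)\ell^2/n$.
\item[(b)] Add a copy of a test if this lowers $H$ by more than $(1+H)\ell/k$.
\item[(c)] Delete an item with $w_j>\ell^4$.
\end{enumerate}
The quantity $\ln(1+H)$ lies in $[0,\ln(n+1)]$ and never increases. So (a) occurs $O(n/\ell)$ times and (b) occurs $O(k)$ times. The weights $w_j$ only grow, and at the end $\sum_{j\in[n]}w_j\le|\cT|\ell^2/\nu=O(n\ell^3)$. So (c) occurs $O(n/\ell)$ times. The final experiment has $|\cV|\ge(1-\delta-o(1))n$ and $|\cT|\le m+O(k)$.

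\smallskip\noindent\emph{Step 3: the final experiment has $H=O(\ell^8)$.}
We bound $\Var f$ by the Efron--Stein inequality. Call a probability \emph{negligible} if it is $n^{-\omega(1)}$, uniformly over items and tests.

Fix an item $j$. Let $Y^-$ be the observation with $X_j$ set to $0$, using the same offsets and chains. Put
\[
f_j=-\ln P(X_{-j}\mid Y^-),\qquad U_j=f-f_j .
\]
Then $f_j$ does not depend on $X_j$, and $\E U_j\le(1+H)\ell^2/n$ because (a) is not possible. By the Markov property, $X_{-j}$ is independent of $(X_j,Y)$ given $Y^-$. Averaging over $X_{-j}$ first gives
\[
\E e^{-U_j}\le\E\sum_{x}P(X_{-j}=x,\,X_j\mid Y)\le1 .
\]

We claim that $U_j\le\ell^6$ except with negligible probability. Write $U_j=-\ln P(X_j\mid Y)+X_jG$, where
\[
G=\ln P(X_{-j}\mid Y^-)-\ln P(X_{-j}\mid Y,X_j=1).
\]
By \eqref{eq:tail}, the first term exceeds $\ell^2$ with negligible probability. To bound $G$, condition on $X_j=1$. Then $Y$ is obtained from $Y^-$ by the kernel $\mathsf K$ that applies $K$ once to each test containing $j$.

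Put $\bar W_o=\frac1{n+1}\sum_{r=0}^nW_{o+r}$, so that $\bar W_oK=\bar W_{o+1}$. Let $Q$ be the product law under which each offset $o_t$ is uniform and the reading has law $\bar W_{o_t}$. For a law $P\ll Q$ define
\[
\iota_P=\ln\frac{dP}{dQ}(Y^-)-\ln\frac{d(P\mathsf K)}{d(Q\mathsf K)}(Y).
\]
If $Y^-\sim P$, a change of measure to $Q$ gives $\E e^{-\iota_P}\le1$. Let $P_x$ be the law of $Y^-$ given $X_{-j}=x$, and let $\bar P$ be its unconditional law. Bayes' rule gives $G=\iota_{P_x}-\iota_{\bar P}$ at $x=X_{-j}$. The event $\iota_{\bar P}<-\ell^2$ has negligible probability.

Given $x$, the variable $\iota_{P_x}$ is a sum of independent terms $\iota_t$, one for each test containing $j$, and each satisfies $\E e^{-\iota_t}\le1$. The first density in $\iota_t$ is at most $n+1$. The second is below $e^{-\ell^2}$ with probability at most $e^{-\ell^2}$. So $\iota_t\le2\ell^2$ except with negligible probability. If test $t$ contains $r$ other defectives, the average over its offset telescopes:
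\[
\E\iota_t=\frac1{O_t}\sum_{o=0}^{O_t-1}\Bigl[\KL(W_{o+r}\|\bar W_o)-\KL(W_{o+1+r}\|\bar W_{o+1})\Bigr]\le\frac{\ln(n+1)}{O_t}.
\]
Hence $\sum_t\E\iota_t\le w_j\ln(n+1)=O(\ell^5)$. By Lemma~\ref{lem:trunc} with $M=2\ell^2$ and Markov's inequality, $\sum_t\min\{\iota_t,M\}$ exceeds $4\sum_t\E\iota_t+M\ell^2$ with probability at most $e^{-\ell^2}$. This proves the claim.

Now fix a test $t$. Let $Y'_t$ be the outcome of a further copy, with its own offset and chain, and put
\[
U_t=f+\ln P(X\mid Y,Y_t')=\ln\frac{P(S_t\mid Y,Y'_t)}{P(S_t\mid Y)} .
\]
The second equality holds because $Y_t'$ is independent of $(X,Y)$ given $S_t$. We have $\E e^{-U_t}\le1$, and $\E U_t\le(1+H)\ell/k$ because (b) is not possible. By \eqref{eq:tail}, $U_t\le\ell^6$ except with negligible probability. Resampling test $t$ changes $f$ by a difference of two variables, each distributed as $U_t$.

Each of the variables $U\in\{U_j,U_t\}$ is at most $f$, and $\E f^4=O(n^4)$ by \eqref{eq:tail}. Lemma~\ref{lem:trunc} and Cauchy--Schwarz therefore give $\E U^2\le3\ell^6\,\E U+n^{-\omega(1)}$. The Efron--Stein inequality~\cite[Theorem~3.1]{BLM} now yields
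\[
\Var f\le\sum_{j\in\cV}\E U_j^2+2\sum_{t\in\cT}\E U_t^2=O(\ell^8)(1+H).
\]
If $H>2\ell$, then \eqref{eq:small} gives $\frac{c_0}2(H-2\ell)^2\le\Var f$. Hence $H=O(\ell^8)$.

From now on we set all offsets to zero. This does not increase $H$, since offsets can be simulated.

\smallskip\noindent\emph{Step 4: almost every item is well tested.}
The chain rule gives $\sum_{j\in\cV}H(X_j\mid X_{-j},Y)\le H$. Fix $j$. For a vector $r=(r_t)_{t\ni j}$, let $\mathcal H(r)$ be the entropy of $X_j$ given conditionally independent readings $Y_t\sim W_{r_t+X_j}$. Then $H(X_j\mid X_{-j},Y)=\E\mathcal H(R)$, where $R_t$ counts the other defectives in test $t$.

We show that making the $R_t$ independent, with the same marginals, does not increase $\E\mathcal H(R)$. If $Y_t^+$ is obtained from $Y_t$ by one step of $K$, then
\[
\mathcal H(r+1_t)-\mathcal H(r)=I\bigl(X_j;Y_t\mid Y_t^+,(Y_{t'})_{t'\ne t}\bigr).
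\]
The readings are independent given $X_j$, so this quantity can only grow when another reading $Y_{t'}$ is replaced by $Y_{t'}^+$. In other words, it is nondecreasing in $r_{t'}$ for $t'\ne t$.

Take an item $i\ne j$ that shares the tests $t_1,\dots,t_d$ with $j$, and fix the contributions of all remaining items. Let $\Psi(T)$ be the value of $\mathcal H$ when $i$ is counted in exactly the tests $t_u$ with $u\in T$. The monotonicity just shown gives
\[
\Psi(T)-\Psi(\emptyset)\le\sum_{u\in T}\bigl(\Psi([u])-\Psi([u-1])\bigr).
\]
If $T$ contains each index independently with probability $\nu$, it follows that $\E\Psi(T)\le(1-\nu)\Psi(\emptyset)+\nu\Psi([d])$. So we may replace $X_i$ by an independent copy in each test. Doing this for one item after another makes the $R_t$ independent.

Let $n_t=|A_t\cap\cV|$. For $x\in\{0,1\}$, let $P_x$ now denote the product over $t\ni j$ of the laws of $(R_t,Y_t)$, where $R_t\sim\Bin(n_t-1,\nu)$ and $Y_t\sim W_{R_t+x}$. The conditional entropy of a bit is at least its Bayes error, so
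\begin{equation}\label{eq:bayes}
H(X_j\mid X_{-j},Y)\ge\tfrac12\int\min\{\nu\,dP_1,dP_0\}.
\end{equation}
Put $\eta=\delta\theta/8$ and
\[
g_j(s)=-\ln\int(dP_1)^s(dP_0)^{1-s}=-\sum_{t\ni j}\ln\E z_s(R_t).
\]
This function is nonnegative and concave. Call $j$ \emph{weak} if $g_j(s)<(1-\delta)\beta(s)\ell$ for all $s\in[\eta,1-\eta]$.

Let $j$ be weak. On $[\eta,1-\eta]$, the convex function $\phi(s)=s\ln\nu-g_j(s)$ lies between $-(1-\delta\theta)\ell-1$ and $0$. Let $s$ minimize it there. Let $\E_s$ refer to the probability law proportional to $(dP_1)^s(dP_0)^{1-s}$, and put $\Lambda=\ln(\nu\,dP_1/dP_0)$. Then $\E_s\Lambda=\phi'(s)$, and Jensen's inequality gives
\begin{align*}
\ln\int\min\{\nu\,dP_1,dP_0\}&=\phi(s)+\ln\E_se^{\min\{(1-s)\Lambda,\,-s\Lambda\}}\\
&\ge\phi(s)+\min\{(1-s)\phi'(s),\,-s\phi'(s)\}-\sqrt{\Var_s\Lambda}.
\end{align*}
The middle term vanishes if $s$ is interior. If $s=\eta$, convexity gives $0\le\phi'(s)\le4\ell$. If $s=1-\eta$, it gives $-4\ell\le\phi'(s)\le0$. So the middle term is always at least $-4\eta\ell$.

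For the variance, note that $x^2e^{sx}\le C_\eta(se^x+1-s-e^{sx})$ for all real $x$ and all $s\in[\eta,1-\eta]$, with a constant $C_\eta$. Apply this to the log-likelihood ratio of each test and integrate under $P_0$. Since $z_s(R_t)\ge z_s(0)$, which is bounded away from zero on this interval,
\[
\Var_s\Lambda\le C_\eta\sum_{t\ni j}\frac{1-\E z_s(R_t)}{\E z_s(R_t)}=O(g_j(s))=O(\ell).
\]
By \eqref{eq:bayes}, each weak item contributes at least $n^{-1+\delta\theta/2-o(1)}$ to $H=O(\ell^8)$. Hence only $o(n)$ items are weak.

\smallskip\noindent\emph{Step 5: the profile.}
Take a grid of $O(\ell)$ points $s_a$ in $[\eta,1-\eta]$, with mesh at most $1/\ell$. As $g_j$ is nonnegative and concave, rounding $s$ to the grid changes $g_j(s)$ by a factor $1+O(1/\ell)$. So each item that is not weak can be assigned to a class $\cV_a$ such that
\[
g_j(s_a)\ge(1-\delta-o(1))\beta(s_a)\ell .
\]
Delete the weak items and all classes with fewer than $n/\ell^2$ items. The remaining set $\cV'$ has at least $(1-\delta-o(1))n$ items, and its experiment still has $H=O(\ell^8)$. Take one type for each $t\in\cT$, and define
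\[
\alpha_a=\frac{|\cV_a|}{|\cV'|},\qquad\lambda_{at}=\nu|A_t\cap\cV_a|,\qquad c_t=\frac1{(1-\delta)^3k\ell}.
\]
This profile has cost at most $(c+o(1))/(1-\delta)^3$. It remains to check that it is feasible for large $n$.

By Lemma~\ref{lem:poi}, $1-\E z_s(R_t)\le(1-\nu)^{-2}\bigl(1-e^{-e_s(\nu n_t)}\bigr)$. The function $e_s$ is nonincreasing and bounded uniformly over $s\in[\eta,1-\eta]$, and $\lambda_t\le\nu n_t$. Hence $g_j(s)\le(1+o(1))\sum_{t\ni j}e_s(\lambda_t)$. Summing over $j\in\cV_a$ gives
\[
\sum_t\lambda_{at}e_{s_a}(\lambda_t)\ge(1-o(1))\,\nu\sum_{j\in\cV_a}g_j(s_a)\ge\bigl((1-\delta)^2-o(1)\bigr)\beta(s_a)\alpha_ak\ell ,
\]
which implies \eqref{eq:E}.

Let $U$ be a nonempty set of classes. Write $X_U$ for the entries of $X$ in these classes, and $S_{tU}$ for their count in test $t$. On the one hand, $\alpha_U\ge\ell^{-2}$, and so
\[
I(X_U;Y\mid X_{U^c})\ge H(X_U)-O(\ell^8)\ge(1-\delta-o(1))(1-\theta)\alpha_Uk\ell .
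\]
On the other hand, the readings are independent given $X$, and so
\[
I(X_U;Y\mid X_{U^c})\le\sum_tI(S_{tU};Y_t\mid S_{tU^c})\le(1-\nu)^{-2}\sum_tI(\lambda_{Ut},\lambda_t-\lambda_{Ut}).
\]
For the last step, put $\tilde W_r=\E\,W_{r+\Poi(\lambda_{Ut})}$. Bound the $t$-th mutual information by $\E\,\KL(W_{S_t}\|\tilde W_{S_{tU^c}})$, and apply Lemma~\ref{lem:poi} to the two independent binomial counts. The last two displays imply \eqref{eq:I}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:Z}}
\begin{proof}
If a pool contains $S\sim\Poi(\lambda)$ defectives, the detected count $Y$ and the missed count $Y'$ are independent Poisson variables. So $I(\lambda,0)=H(S)-H(Y')=I_p(\lambda)$. The likelihood ratio is
\[
R:=\frac{W_{S+1}(Y)}{W_S(Y)}=p\Bigl(1+\frac Y{Y'+1}\Bigr),
\]
and $e_s(\lambda)=-\ln\E R^s$, as claimed. Note that $R\ge p$ and $\E R=1-(1-p)e^{-p\lambda}$.

As $\lambda\to\infty$, we have $h(\lambda)=\frac12\ln(2\pi e\lambda)-\frac1{12\lambda}+O(\lambda^{-2})$~\cite{EB}. So $I_p(\lambda)$ tends to $\frac12\ln\frac1p$ from above. It is also continuous and tends to $0$ as $\lambda\to0$. This proves the statement about $\lambda_p$.

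Condition \eqref{eq:I} for the set of all classes gives $c^*\ge c_1$. Condition \eqref{eq:E} gives $c_2\alpha_a\le\sum_{b:\lambda_b>0}c_b\lambda_{ab}/\lambda_b$, and summing over $a$ gives $c^*\ge c_2$. A profile with one class and one type shows that, for all $\lambda$ and $s$,
\begin{equation}\label{eq:one}
c^*\le\max\Bigl\{\frac{1-\theta}{I_p(\lambda)},\ \frac{\beta(s)}{\lambda e_s(\lambda)}\Bigr\}.
\end{equation}
Taking $\lambda=\lambda_p$ and $s\to1$ proves the first item.

For the second item, Cauchy--Schwarz applied to $R-1=\bigl(pY-(1-p)(Y'+1)\bigr)/(Y'+1)$ gives $\E(R-1)^2=O(1/\lambda)$ as $\lambda\to\infty$. We also have $x^s\ge1+s(x-1)-(x-1)^2$ for $x\ge0$, and $e_s\le\ln(1/p)$. So $\lambda e_s(\lambda)$ is bounded uniformly in $\lambda$ and $s$, and $c_2$ stays between two positive constants for $\theta\ge1/2$. Since $e_s\le\ln(1/p)$, the pairs $(\lambda,s)$ that nearly attain $c_2$ have $\lambda$ bounded away from zero. For them $I_p(\lambda)$ is bounded away from zero as well. When $\theta$ is close to $1$, the first term in \eqref{eq:one} is therefore below $c_2$, and $c^*=c_2$.

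Finally, $h(\lambda)=\frac12\ln(1+\lambda)+O(1)$ uniformly in $\lambda$, so $I_p(\lambda_p)\le\frac12\ln\frac1p+O(1)$. At $\lambda=1/p$ we have $I_p(\lambda)=\frac12\ln\frac1p+O(1)$, and the second term of \eqref{eq:one} has a limit of order $p$ as $s\to1$. Together with $c^*\ge c_1$, this proves the third item.
\end{proof}

\section{Future Directions}\label{sec:future}
For additive noise and $\theta\ge2/3$, we have not determined the coefficient of the second-order term, or whether $\Ber(1/2)$ matrices attain it. The decoder in Theorem~\ref{thm:add} is an exhaustive search, and it would be interesting to reach the same second-order term in polynomial time.

For the Z-channel at intermediate $\theta$, we do not know whether one item class is enough to attain $c^*$. Our theorems also keep the noise law fixed. Letting $p$ tend to zero with $n$ would connect the regimes of Theorems~\ref{thm:add} and~\ref{thm:Z}.

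\section*{Appendix}
\begin{lemma}\label{lem:slice}
Let $D$ be a uniform $k$-subset of $[n]$, and obtain $D'$ by swapping a uniform element of $D$ with a uniform element of its complement. Then every real function $G$ satisfies $\Var\,G(D)\le\frac k2\,\E\bigl(G(D)-G(D')\bigr)^2$.
\end{lemma}
\begin{proof}
The swap chain has spectral gap $n/(k(n-k))\ge1/k$; see~\cite{DS}.
\end{proof}

\begin{lemma}\label{lem:dejong}
For each $k$, let $j_1,\dots,j_k$ be i.i.d., and let $w_{ii'}=w(j_i,j_{i'})$ for a symmetric kernel $w$ with $\E[w_{12}\mid j_1]=0$. The law and the kernel may depend on $k$. Put $T=\sum_{i\ne i'}w_{ii'}$. If
\[
k^2\,\E w_{12}^4+k^3\,\E w_{12}^2w_{13}^2+k^4\,\E w_{12}w_{23}w_{34}w_{41}=o\bigl((\Var\,T)^2\bigr),
\]
then $T/\sqrt{\Var\,T}$ converges in law to $\mathcal N(0,1)$.
\end{lemma}
\begin{proof}
This is the identically distributed case of de Jong's theorem~\cite[Proposition~3.2]{dJ}.
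\end{proof}

\begin{lemma}\label{lem:slope}
Let $F(u)=I(u,\lambda-u)$ and $\kappa(u)=\KL(Q^1_{u,\lambda-u}\|Q^0_{u,\lambda-u})$, and let $0\le u<u+\mu\le\lambda$. Then $0\le F(u+\mu)-F(u)\le h(\mu)$. If $u>0$, then also $F(u+\mu)-F(u)\le\mu\kappa(u)<\infty$.
\end{lemma}
\begin{proof}
Put $v=\lambda-u-\mu$. Let $S,T,S'$ be independent Poisson variables with means $u,\mu,v$, and let $Y\sim W_{S+T+S'}$. By the chain rule, $F(u+\mu)-F(u)=I(T;Y\mid S')$. This proves the first claim and shows that $F$ is continuous.

For $u>0$ we use $I(T;Y\mid S')\le\E\,\KL(Q^T_{u,v}\|Q^0_{u,v})$. By data processing, even conditionally on $S'$,
\[
\KL(Q^x_{u,v}\|Q^0_{u,v})\le\KL(S+x\,\|\,S)=\sum_{i=1}^x\E\ln\frac{S+i}u\le\frac{x^2}u .
\]
So the divergence for $x=1$ is a $\Poi(v)$ average of a bounded sequence, and hence is continuous in $v$. The values $T\ge2$ contribute $O(\mu^2)$. Letting $\mu\to0$ shows that the upper right derivative of $F$ at $u$ is at most $\kappa(u)$. Finally, $\kappa$ is nonincreasing by data processing, since increasing $u$ amounts to a binomial thinning of the revealed count $S'$.
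\end{proof}

\begin{lemma}\label{lem:trunc}
If $U$ is integrable, $\E e^{-U}\le1$ and $M\ge1$, then
\[
\E\min\{U,M\}^2\le3M\,\E U\qquad\text{and}\qquad\E e^{\min\{U,M\}/M}\le e^{4\E U/M}.
\]
\end{lemma}
\begin{proof}
The function $e^{-u}-1+u$ is at least $u^2/2$ for $u\le0$. For $u\ge0$ it is increasing and at least $u^2/(2+u)$. Hence $\min\{u,M\}^2\le3M(e^{-u}-1+u)$, which gives the first bound. The second follows from the first and from $e^x\le1+x+x^2$ for $x\le1$.
\end{proof}

\begin{lemma}\label{lem:poi}
The mass function of $\Bin(N,\nu)$ is at most $(1-\nu)^{-1}$ times that of $\Poi(N\nu)$. The mass function of $\Bin(N-1,\nu)$ is at most $(1-\nu)^{-2}$ times that of $\Poi(N\nu)$.
\end{lemma}
\begin{proof}
The first bound is a special case of~\cite{DW}, and we include the short argument. The logarithm of the ratio at $r$ is $N\ln(1-\nu)+N\nu+\sum_{i<r}g(i)$, where $g(x)=\ln\frac{1-x/N}{1-\nu}$. The function $g$ is decreasing, and positive exactly for $x<N\nu$. So the sum is at most
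\[
g(0)+\int_0^{N\nu}g=-\ln(1-\nu)-N\ln(1-\nu)-N\nu .
\]
The second bound follows from $\Pr(\Bin(N,\nu)=r)\ge(1-\nu)\Pr(\Bin(N-1,\nu)=r)$.
\end{proof}

\end{document}
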